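# Distortion Limits for Stabilising Structured State-space Models with an Unknown Input Scaffolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much bi-Lipschitz uncertainty feedback can tolerate in the input map of a Structured State-space Model (SSM). The model is the noise-free system $x_{k+1}=Ax_k+BS(u_k)$, where $(A,B)$ is known and $S:\mathbb R^m\to\mathbb R^m$ is an unknown $(\mu,\nu)$-bi-Lipschitz map. A recent Linear Matrix Inequality (LMI) design of Zakwan et al. states a tolerance on $\nu/\mu$ that need not depend on the width $m$. We show that no such tolerance exists when $A$ has a real eigenvalue $a>1$. For large $m$, every deterministic causal controller is driven to divergence by a map with $\ln(\nu/\mu)=O(\ln m/(m\ln a))$ that equals the identity on any prescribed ball. We then construct matching controllers for a fixed stabilisable recurrent unit with dominant pole $a$. If $B$ has rank one, the critical value of $\ln(\nu/\mu)$ under state feedback is $(\pi+o(1))/(m\ln a)$ as $m\to\infty$. For any fixed rank, this formula is correct within a factor $2+o(1)$. If the controller also measures $S(u_k)$, the critical value has exact order $(\ln m)/m$.

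## I. Introduction

Controllers for learned models are often designed from a few certified properties of the model. For neural networks, upper and lower Lipschitz bounds are natural candidates, since they hold globally and can be imposed during training. It is therefore useful to know what these bounds alone can guarantee.

An SSM layer places a Linear Recurrent Unit (LRU) between two static maps, called *scaffoldings*. Zakwan, Gupta, Karimi, Balta and Ferrari-Trecate [1, Theorem 1] give an LMI for one gain that is intended to stabilise the layer for all $(\mu,\nu)$-bi-Lipschitz input scaffoldings. Their proof writes each Jacobian as $\frac{\nu+\mu}{2}I+\frac{\nu-\mu}{2}\Delta$ with $\|\Delta\|\le1$. This is an additional hypothesis, as the Jacobian $-\mu I$ shows. One might hope to recover the full bi-Lipschitz class by making the controller adaptive, or by fixing the scaffolding on a large neighbourhood of the origin.

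This paper quantifies how far any such repair can go. Learning a near-isometry of $\mathbb R^m$ at one input amplitude takes about $m$ steps, during which an unstable mode grows by a factor $a^m$. Between these two amplitudes, a map with $\ln(\nu/\mu)=\varepsilon$ can rotate through an angle of about $\varepsilon m\ln a$. If this angle is too large, the controller's knowledge is out of date before it can be used. For a rank-one input matrix, the critical angle turns out to be $\pi$.

**Related work:** For unknown *linear* scaffoldings there is no limit on $\nu/\mu$. Unknown control directions have been handled since Nussbaum [2], and every compact set of stabilisable linear systems admits one exponentially stabilising dynamic controller [3]. Chen and Hazan [4] show that learning an unknown linear system can cost a transient exponential in the dimension, but this cost is paid only once.

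Limits that apply to all controllers under nonparametric uncertainty go back to Xie and Guo [5]. They found the critical Lipschitz constant $3/2+\sqrt2$ for the scalar system $x_{k+1}=f(x_k)+u_k+w_{k+1}$. Liu [6] recently showed that in dimension $d$ this constant is $1+(\ln d)/(2d)+O((\ln\ln d)/d)$. These are the closest results we know. In both, the drift is unknown and the input acts through the identity, so they give no bound for an unknown input map.

Several tools below are classical. The rotation of near-isometries across scales was studied by John [7], and the sharp planar estimate is due to Gutlyanskiĭ and Martio [8]. Approximate linearity of near-isometries is standard; see [7], [9]. Choosing an orthonormal basis in response to queries is the resisting-oracle method of Nemirovski and Yudin [10]. Writing orthogonal Hessenberg matrices as products of plane rotations is also standard [11].

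The contributions, all for deterministic controllers and noise-free measurements, are the following.

- For every LRU with a real pole $a>1$ and a sufficiently wide scaffolding, we construct maps of explicit small distortion that defeat any given controller (Theorem 1).
- For every stabilisable LRU, we construct exponentially stabilising controllers that tolerate log-distortion of order $1/m$, with no monotonicity or sector assumption (Theorem 2).
- For a fixed stabilisable LRU with dominant real pole $a>1$, the bounds match in order as $m\to\infty$. Under state feedback with a rank-one input matrix, the constants match too (Theorem 3).

Section II sets up the problem. Section III proves the limits, constructs the controllers and combines the two. Section IV compares the limits with the LMI of [1], and Section V lists what remains open.

## II. Preliminaries

*Notations.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the standard basis vectors, $\rho(A)$ for the spectral radius, and $s_+=\max(s,0)$. A map $S$ is $(\mu,\nu)$-bi-Lipschitz if
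$$\mu\|u-v\|\le\|S(u)-S(v)\|\le\nu\|u-v\|\qquad\text{for all }u,v .$$
We call $\nu/\mu$ the *distortion*.

### A. Structured State-space Models

As in [1, Section III-B], the plant is
$$x_{k+1}=Ax_k+BS(u_k),\tag{1}$$
where $A\in\mathbb R^{n\times n}$ and $0\ne B\in\mathbb R^{n\times m}$ are known, and $S:\mathbb R^m\to\mathbb R^m$ is bi-Lipschitz with $S(0)=0$. After rescaling the input, $\mu=e^{-\varepsilon/2}$ and $\nu=e^{\varepsilon/2}$, where $\varepsilon=\ln(\nu/\mu)$. Denote this class of maps by $\mathcal B_m(\varepsilon)$.

The image of $S$ is closed, and it is open by invariance of domain, so $S$ is onto. Put $G=S^{-1}$ and
$$S_t(u)=e^{-t}S(e^tu),\qquad G_t(v)=e^{-t}G(e^tv).$$
These mutually inverse maps also belong to $\mathcal B_m(\varepsilon)$. We call $t$ the *scale*.

Let $r=\operatorname{rank}B$ and factor $B=B_0\Pi$, where $B_0\in\mathbb R^{n\times r}$ is injective and $\Pi\in\mathbb R^{r\times m}$ has orthonormal rows. Two consecutive states determine $\Pi S(u_k)$. A *fixed LRU* means that $(A,B_0)$ is fixed while $m$ grows.

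### B. Critical distortion

**Definition 1.** A *state-feedback controller* chooses $u_k$ as an arbitrary deterministic function of $x_0,\dots,x_k$. An *informed controller* may also use $S(u_0),\dots,S(u_{k-1})$. Both may depend on $A$, $B$ and $\varepsilon$.

**Definition 2.** A controller *stabilises* $\mathcal B_m(\varepsilon)$ if there are $C>0$ and $\theta\in(0,1)$ such that
$$\|x_k\|+\|u_k\|\le C\theta^k\|x_0\|\qquad\text{for all }S\in\mathcal B_m(\varepsilon),\ x_0,\ k .$$
The supremum of the $\varepsilon$ for which such a controller exists is denoted by $\varepsilon^\star$ for state feedback and by $\bar\varepsilon^\star$ for informed controllers.

Clearly $\varepsilon^\star\le\bar\varepsilon^\star$. If $S$ were known globally, it could be inverted and its distortion would be irrelevant. The problem, as posed in [1, Section III-B], is to find one controller for the whole class.

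## III. Main results

### A. Limits for all controllers

The counterexamples rotate each sphere about the origin and add a small push in a fixed direction.

**Lemma 1 (Spiral scaffoldings).** *Let $U(t)$ be a continuous, piecewise $C^1$ path of orthogonal matrices with $U(t)=I$ for $t\le0$ and $\|U'\|\le\omega\le1$. Let $\|b\|=1$ and $0\le\eta\le1/10$. Then*
$$S(u)=U(\ln\|u\|)\,u+\eta\,(\|u\|-1)_+\,b\tag{2}$$
*belongs to $\mathcal B_m(\omega+4\eta)$.*

*Proof.* Put $\hat u=u/\|u\|$ and $p=U^{\mathsf T}U'\hat u$. The first term of (2) is locally Lipschitz, with Jacobian $U(I+p\hat u^{\mathsf T})$ almost everywhere. Since $U^{\mathsf T}U'$ is skew-symmetric, $p\perp\hat u$. The Jacobian therefore has norm
$$\|p\|/2+\sqrt{1+\|p\|^2/4}\le e^{\omega/2}.$$
The inverse of the first term is $v\mapsto U(\ln\|v\|)^{\mathsf T}v$, which satisfies the same bound. The second term is $\eta$-Lipschitz. The claim follows from $e^{\omega/2}+\eta\le e^{\omega/2+2\eta}$ and $e^{-\omega/2}-\eta\ge e^{-\omega/2}(1-\sqrt e\,\eta)\ge e^{-\omega/2-2\eta}$. ∎

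Against informed controllers we need a short path from the identity to a signed cyclic shift, along which each query uncovers only one further coordinate.

**Lemma 2 (A short Hessenberg path).** *For $m\ge3$ there is a continuous, piecewise $C^1$ path $\Gamma(s)$, $0\le s\le1$, of orthogonal $m\times m$ matrices with $\Gamma(0)=I$ and $\|\Gamma'\|\le\frac\pi2(\log_2m+2)$, such that:*

*(a) $\Gamma(s)e_i\in\operatorname{span}(e_1,\dots,e_{i+1})$ for all $s$ and all $i<m$;*

*(b) the first row of $\Gamma(s)$ vanishes outside columns $1$ and $m$, and the first row of $\Gamma(1)$ vanishes outside column $m$.*

*Proof.* For $0\le i\le m-2$, let $R_i$ rotate $e_{i+1}$ towards $e_{i+2}$ through an angle $\theta_i$. The product $\Gamma=R_0R_1\cdots R_{m-2}$ satisfies (a) for all angles.

Start with all angles zero and put $L=\lceil\log_2(m-1)\rceil$. In round $p=0,\dots,L-1$, simultaneously raise from $0$ to $\pi/2$ every $\theta_i$ for which $i$ is an odd multiple of $2^p$. During this round, $\theta_i=0$ whenever $2^{p+1}$ divides $i$. Hence $\Gamma$ is block diagonal with at most one moving factor per block, and the round has length at most $\pi/2$ in spectral norm. Since $\theta_0=0$, the first row remains $e_1^{\mathsf T}$.

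After these rounds, $\Gamma$ fixes $e_1$ and maps $e_i$ to $e_{i+1}$ for $2\le i<m$. It therefore maps $e_m$ to $\pm e_2$. In one last round, raise $\theta_0$ to $\pi/2$. The first row is then $\cos\theta_0\,e_1^{\mathsf T}\pm\sin\theta_0\,e_m^{\mathsf T}$, which gives (b). There are $L+1\le\log_2m+2$ rounds, and we traverse them at equal speed. ∎

**Theorem 1 (Impossibility).** *Suppose that $A$ has a real eigenvalue $a$ with $a_m:=a-m^{-2}>1$. Define*
$$\omega_1=\frac{\pi}{(m-2r-2)\ln a_m-4\ln m},\qquad \omega_2=\frac{2\pi(\log_2m+2)}{(m-5)\ln a_m-8\ln m}.$$

*(i) Suppose $0<\omega_1\le1$. For every $R>0$ and every state-feedback controller, there exist $x_0$ and $S\in\mathcal B_m(\omega_1+4m^{-2})$, with $S(u)=u$ for $\|u\|\le R$, such that $\inf_k a_m^{-k}\|x_k\|>0$.*

*(ii) Suppose $0<\omega_2\le1$. The same holds for every informed controller, with $\omega_2$ in place of $\omega_1$.*

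*Proof.* Rescaling $x$ and $u$ reduces to $R=1$. Choose $w\ne0$ with $w^{\mathsf T}A=aw^{\mathsf T}$, and put $z_k=w^{\mathsf T}x_k$ and $b=B^{\mathsf T}w$. If $b=0$, the identity map and $x_0=w$ suffice. Otherwise normalise $\|b\|=1$.

We use (2) with $\eta=m^{-2}$. The hypotheses force $m\ge5$, so $\eta\le1/10$. The path $U$ is built while simulating the closed loop, and every reply given to the controller will agree with the final $U$. Since the controller is deterministic, the simulated trajectory is then the true trajectory for the resulting map $S$.

*Step 1: growth and counting.* Let $\ell>0$, to be chosen below, and take $x_0$ with $\eta z_0>e^\ell$. We have
$$z_{k+1}=az_k+\zeta_k+\eta(\|u_k\|-1)_+,\qquad \zeta_k=\langle b,U(\ln\|u_k\|)u_k\rangle .$$
Call $u_k$ *large* if $\|u_k\|\ge\eta z_k$. Both constructions will maintain, by induction on $k$,
$$|\zeta_k|\le\|u_k\|,\qquad\text{and}\qquad\zeta_k=0\ \text{ if }u_k\text{ is large}.\tag{3}$$
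This implies
$$z_{k+1}\ge\max\{a_mz_k,\ \eta\|u_k\|\}.\tag{4}$$
Indeed, a large input gives $z_{k+1}=az_k+\eta(\|u_k\|-1)_+$, where $az_k\ge\eta$. Any other input gives $z_{k+1}\ge(a-\eta)z_k\ge z_k\ge\eta\|u_k\|$.

For $j\ge0$, say that *stage $j$ is open* at time $k$ if $\eta z_k\le e^{(j+2)\ell}$. By (4), the stages close in order, each after finitely many steps. An input is *charged* to stage $j$ if it is applied while that stage is open and has norm at least $e^{j\ell}$.

Suppose that inputs at times $k_0<k$ are charged to stage $j$. Applying (4) at times before $k$ gives
$$e^{(j+2)\ell}\ge\eta z_k\ge\eta^2a_m^{\,k-k_0-1}e^{j\ell}.$$
So the number of inputs charged to any stage, including the current input, is at most
$$N=2+\frac{2\ell+4\ln m}{\ln a_m}.\tag{5}$$

Finally, let $u_k$ be large with $\ln\|u_k\|\in[j\ell,(j+1)\ell)$. Then $e^\ell<\eta z_k\le\|u_k\|<e^{(j+1)\ell}$, so
$$j\ge1,\quad\text{and }u_k\text{ is charged to both stages }j-1\text{ and }j.\tag{6}$$

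*Step 2: state feedback.* Choose $\ell$ so that $N=m-2r$. Then $\omega_1=\pi/(2\ell)$.

Put $H_{-1}=\Pi^{\mathsf T}$. When stage $j$ closes, choose $H_j\in\mathbb R^{m\times r}$ with orthonormal columns that are orthogonal to the columns of $H_{j-1}$ and to every input charged to stage $j$. This is possible by (5). Stages that close together are treated in increasing order. For $0\le s\le\ell$, define
$$U(j\ell+s)=U(j\ell)\exp\!\big(\omega_1s\,(H_{j-1}H_j^{\mathsf T}-H_jH_{j-1}^{\mathsf T})\big).$$
Then $\|U'\|\le\omega_1$, and induction on $j$ gives
$$\Pi U(j\ell+s)\,u=\cos(\omega_1s)\,H_{j-1}^{\mathsf T}u+\sin(\omega_1s)\,H_j^{\mathsf T}u.\tag{7}$$

The next state depends on $U$ only through (7). During the simulation, we evaluate (7) by setting $H_i^{\mathsf T}u_k=0$ for each stage $i\in\{j-1,j\}$ that is still open. The input is charged to such a stage, so this agrees with the later choice of $H_i$. The value of (7) has norm at most $\|u_k\|$, and by (6) it is zero for a large input. Since $b$ lies in the row space of $\Pi$, condition (3) holds.

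*Step 3: informed controllers.* Choose $\ell$ so that $N=(m-1)/2$. For $0\le s\le\ell$, define
$$P_j(s)=Q_j\Gamma(s/\ell)Q_j^{\mathsf T},\qquad U(j\ell+s)=P_j(s)P_{j-1}(\ell)\cdots P_0(\ell),$$
where each $Q_j$ is an orthogonal matrix with first column $b$. By Lemma 2, $\|U'\|\le\omega_2$.

To reply to an input, we evaluate this product from right to left. The factor $P_j$ receives a query vector only when $\|u_k\|\ge e^{j\ell}$. It therefore receives at most $N$ queries while stage $j$ is open.

The columns $q_1=b,q_2,\dots,q_m$ of $Q_j$ are fixed gradually. Before its $p$-th query $v$, the columns $q_1,\dots,q_{2p-1}$ have been fixed. Choose $q_{2p}$ so that $v\in\operatorname{span}(q_1,\dots,q_{2p})$, and then choose any unit vector $q_{2p+1}$ orthogonal to these columns. There is room because $2p+1\le m$. By Lemma 2(a), $P_j(s)v$ does not depend on the remaining columns. When the stage closes, complete $Q_j$ arbitrarily.

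Every query made while the stage is open satisfies $v\perp q_m$. For such a query, Lemma 2(b) gives
$$P_j(\ell)v\perp b,\qquad\text{and}\qquad P_j(s)v\perp b\ \text{ for all }s\text{ if }v\perp b .$$
For a large input, (6) allows us to apply the first property at stage $j-1$ and the second at stage $j$. Hence $\zeta_k=0$. All factors preserve norms, so (3) holds.

In both constructions every stage eventually closes, so $U$ is defined at all scales. Lemma 1 and (4) finish the proof. ∎

The maps in Theorem 1 cannot be distinguished from the identity by any data collected within the ball of radius $R$.

**Remark 1 (Sign of the pole).** Theorem 1 does not extend to all negative poles. Let $A=-a$ with $1<a\le3/2$, and let $B=e_1^{\mathsf T}$. Then the state can be kept bounded for every $\varepsilon$ and $m$.

To see this, take a finite $\frac12e^{-\varepsilon/2}$-net of the ball of radius $e^{\varepsilon/2}$. For each $R>0$, a net point $v$ nearest to $G(Re_1)/R$ satisfies $BS(Rv)\ge R/2$. Apply the inputs $Rv$ in turn until $p=BS(u_k)$ satisfies $|p|>10|x_k|$. Until then the state grows by at most a factor $12$ per step, so this happens if $R$ is large enough relative to $|x_0|$. At that moment
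$$x_{k+1}/p\in[0.85,1.15]\subset\Big[\tfrac{-1}{a^2-1},\ \tfrac{a}{a^2-1}\Big].$$
For every $y$ in the last interval, either $-ay$ or $1-ay$ lies in it too. The two inputs $0$ and $u_k$ therefore keep the state bounded.

### B. Geometry of nearly isometric scaffoldings

The controllers must handle the whole class, not only maps of the form (2). This subsection proves the two auxiliary estimates they need. Here $0<\varepsilon\le1$, and all implied constants are absolute.

**Lemma 3 (Approximate linearity).** *Every $S\in\mathcal B_m(\varepsilon)$ has the following properties.*

*(a) Both $\langle S(u),S(v)\rangle-\langle u,v\rangle$ and $\langle S(u),v\rangle-\langle u,G(v)\rangle$ are $O(\varepsilon)(\|u\|^2+\|v\|^2)$.*

*(b) $\|S(\sum_i\alpha_iu_i)-\sum_i\alpha_iS(u_i)\|=O(\varepsilon)(1+\sum_i|\alpha_i|)^2\max_i\|u_i\|$.*

*(c) $\|S_t(u)-S_s(u)\|=O(\varepsilon)(1+|t-s|)\|u\|$.*

*Proof.* The identity $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ gives the first part of (a). Replacing $v$ by $G(v)$ gives the second.

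For (b), pair the difference with an arbitrary $v$ of norm $\max_i\|u_i\|$ and apply (a) to each term. The terms containing $G(v)$ cancel.

For $s\le t\le s+1$, part (c) follows from (b) and $S_s(u)=e^{t-s}S_t(e^{s-t}u)$. Summing over intervals of length at most one gives the general case. ∎

To reach the constant $\pi$, we need the correct leading coefficient in (c). The next lemma is a first-order counterpart of the planar estimate in [8].

**Lemma 4 (Rotation speed).** *Let $m\ge2$, $G\in\mathcal B_m(\varepsilon)$ and $\|b\|=1$. There is a $C^1$ curve $g:\mathbb R\to\mathbb R^m$ such that, for all $t$,*
$$\|g(t)-G_t(b)\|=O(\varepsilon^{4/5}),\qquad\|g'(t)\|\le\varepsilon+O(\varepsilon^{6/5}).$$

*Proof.* Put $\tau=\lceil\varepsilon^{-1/5}\rceil$ and $g(t)=\tau^{-1}\int_0^\tau G_{t+s}(b)\,ds$. Lemma 3(c) gives the first bound. Since $g'(t)=(G_{t+\tau}(b)-G_t(b))/\tau$ and the class is scale invariant, it remains to prove
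$$\|d\|\le\varepsilon\tau+O(\varepsilon),\qquad d:=G_\tau(b)-G(b).\tag{8}$$

Fix a unit vector $c\perp b$ and define
$$p(\theta)=b\cos\theta+c\sin\theta,\qquad L(\theta)=G(b)\cos\theta+G(c)\sin\theta,\qquad E_t(\theta)=G_t(p(\theta))-L(\theta).$$
By Lemma 3, $\|E_t\|=O(\varepsilon\tau)$ for $0\le t\le\tau$. Let $\operatorname{avg}$ denote the mean over $\theta\in[0,2\pi]$, and put $\phi(t)=\operatorname{avg}\langle E_t,L'\rangle$.

Let $\sigma=1/\tau$ and $0\le t\le\tau-\sigma$. The two points $e^{t+\sigma}p(\theta\pm\sigma)$ are at the same squared distance $2e^{2t+\sigma}(\cosh\sigma-\cos\sigma)$ from $e^tp(\theta)$. After applying $G$, the two squared distances differ by at most $2\sinh\varepsilon$ times this number. Expand the squares and average over $\theta$. The squared norms cancel, leaving
$$\Big|\operatorname{avg}\big\langle G_t(p(\theta)),\,G_{t+\sigma}(p(\theta+\sigma))-G_{t+\sigma}(p(\theta-\sigma))\big\rangle\Big|\le2\sinh\varepsilon\,(\cosh\sigma-\cos\sigma).$$

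Now substitute $G_t(p)=L+E_t$. We have $L(\theta+\sigma)-L(\theta-\sigma)=2\sin\sigma\,L'(\theta)$ and $\operatorname{avg}\langle L,L'\rangle=0$. After shifting $\theta$ in the terms that pair $L$ with $E_{t+\sigma}$, the average on the left becomes
$$2\sin\sigma\,\big(\phi(t)-\phi(t+\sigma)\big)+O(\varepsilon^2\tau^2).$$
Hence $|\phi(t+\sigma)-\phi(t)|\le\varepsilon\sigma+O(\varepsilon\sigma^3+\varepsilon^2\tau^3)$. Summing $\tau^2$ such steps and using $\varepsilon\tau^5=O(1)$ gives
$$|\phi(\tau)-\phi(0)|\le\varepsilon\tau+O(\varepsilon).$$

Let $\tilde d=G_\tau(c)-G(c)$. By Lemma 3(b), $E_0=O(\varepsilon)$ and $E_\tau=d\cos\theta+\tilde d\sin\theta+O(\varepsilon)$. Thus
$$\phi(\tau)-\phi(0)=\tfrac12\big(\langle d,G(c)\rangle-\langle\tilde d,G(b)\rangle\big)+O(\varepsilon).$$
Both $d$ and $\tilde d$ are $O(\varepsilon\tau)$, so $\langle d,\tilde d\rangle$ and $\|d\|^2$ are $O(\varepsilon)$. Applying Lemma 3(a) to $G_\tau$ and to $G$ therefore gives
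$$\langle d,G(c)\rangle+\langle\tilde d,G(b)\rangle=O(\varepsilon),\qquad\langle d,G(b)\rangle=O(\varepsilon).$$
It follows that $|\langle d,G(c)\rangle|\le\varepsilon\tau+O(\varepsilon)$ for every unit $c\perp b$.

If $d\ne0$, surjectivity gives $d/\|d\|=G(\alpha b+\beta c)$ for some unit $c\perp b$ and $|\alpha|,|\beta|\le e^{\varepsilon/2}$. By Lemma 3(b),
$$\|d\|=\alpha\langle d,G(b)\rangle+\beta\langle d,G(c)\rangle+O(\varepsilon^2\tau),$$
and (8) follows. ∎

### C. Controller design

Let $(A,B_0)$ be stabilisable. Choose state coordinates, a gain $K\in\mathbb R^{r\times n}$ and constants $0<\lambda<1\le\Lambda$ such that
$$\|A+B_0K\|\le\lambda,\qquad\|A\|,\ \|B_0\|,\ \|K\|\le\Lambda .$$
Put $\delta=1/(4\Lambda^2)$ and $\gamma=(1-\lambda)\delta/(2\Lambda)$. We continue to assume $\varepsilon\le1$.

A *sweep at scale $s$* applies the inputs $e^se_1,\dots,e^se_m$ and records the matrix $F=[\Pi S_s(e_1),\dots,\Pi S_s(e_m)]$. For $\|v\|\le1$, Lemma 3(a) shows that each coordinate of $F^{\mathsf T}v-G_s(\Pi^{\mathsf T}v)$ is $O(\varepsilon)$. Together with Lemma 3(c), this gives
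$$\begin{aligned}\|F^{\mathsf T}v-G_s(\Pi^{\mathsf T}v)\|&=O(\varepsilon\sqrt m),\\ \|S_t(F^{\mathsf T}v)-\Pi^{\mathsf T}v\|&=O(\varepsilon)\big(\sqrt m+|t-s|\big),\end{aligned}\tag{9}$$
with absolute constants.

**Definition 3.** The controller is *locked at scale $t$* if $\|x\|\le e^t/\Lambda$ and it has computed $t$ and a matrix $V\in\mathbb R^{m\times r}$ such that $\|\Pi S_t(Vv)-v\|\le\gamma$ for all $\|v\|\le1$.

**Lemma 5 (One lock suffices).** *There is $c_0(\lambda,\Lambda)>0$ such that the following holds whenever $\varepsilon\sqrt m\le c_0$. Suppose that a controller becomes locked for every $S\in\mathcal B_m(\varepsilon)$ and every $\|x_0\|=1$. Suppose also that the elapsed time, the inputs, $|t|$ and $\|V\|$ are bounded independently of $S$ and $x_0$. Then a controller of the same type stabilises $\mathcal B_m(\varepsilon)$.*

*Proof.* While the controller is locked, the input $u_k=VKx_k$ gives
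$$\|x_{k+1}\|\le\lambda\|x_k\|+\Lambda\gamma e^t=\lambda\|x_k\|+(1-\lambda)\delta e^t/2 .$$
This preserves the lock. It also brings $\|x\|$ down to at most $\delta e^t$ in $N_0$ steps, where $\lambda^{N_0}\le\delta/2$. From such a state, the input $\delta e^te_i$ gives a next state of norm at most $3\Lambda\delta e^t\le e^t/\Lambda$, so the lock is again preserved.

Alternating these operations completes a sweep at scale $t+\ln\delta$ in $(m+1)(N_0+1)$ steps, ending with $\|x\|\le\delta e^t\le e^{t-1}/\Lambda$. If $c_0$ is small enough, (9) shows that $V=F^{\mathsf T}$ gives a lock at scale $t-1$, with $\|V\|$ uniformly bounded.

Repeating this procedure lowers the scale by one in each period of fixed length. States and inputs stay below a fixed multiple of $e^t$, so they decay exponentially, uniformly in $S$. For a general $x_0\ne0$, divide all signals by $\|x_0\|$. This only replaces $S$ by $S_{\ln\|x_0\|}$. For $x_0=0$, apply zero input. ∎

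**Theorem 2 (Stabilising controllers).** *Let $(A,B_0)$ be stabilisable.*

*(i) For all $n$, $r$ and $m$, one has $\varepsilon^\star\ge c(\lambda,\Lambda)/m$, where $c(\lambda,\Lambda)>0$.*

*For a fixed LRU with $\rho(A)>1$, the following also hold as $m\to\infty$.*

*(ii) $\varepsilon^\star\ge\dfrac{\pi/2-o(1)}{m\ln\rho(A)}$.*

*(iii) If $r=1$, then $\varepsilon^\star\ge\dfrac{\pi-o(1)}{m\ln\rho(A)}$.*

*(iv) $\bar\varepsilon^\star\ge\dfrac{c\ln m}{m\ln\rho(A)}$ for all large $m$, where $c>0$ is an absolute constant.*

*Proof.* In each case we obtain a lock from $\|x_0\|=1$, with bounds independent of $S$ and $x_0$, and then apply Lemma 5.

*Part (i).* Sweep at scale $0$. Afterwards $\|x_m\|\le(3\Lambda)^m$. Take $t=\ln\Lambda+m\ln(3\Lambda)$ and $V=F^{\mathsf T}$. By (9), this is a lock when $\varepsilon m$ is small enough in terms of $\lambda$ and $\Lambda$.

For the remaining parts, fix $\varrho>\rho(A)$ and put $T=m\ln\varrho$. Implied constants may now depend on the LRU and on the fixed design parameters, but not on $m$ or $S$. Since $\sum_k\|A^k\|\varrho^{-k}<\infty$,
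$$\|u_j\|\le2\varrho^j\ \text{ for all }j<k\quad\Longrightarrow\quad\|x_k\|=O(\varrho^k).\tag{10}$$
In all three parts $\varepsilon\sqrt m\to0$. So for large $m$, Lemma 5 applies and every sweep has $\|F\|\le2$.

*Part (ii).* Let $\varepsilon=\vartheta/T$ with $0<\vartheta<\pi/2$ fixed. Sweep at scale $0$. Then apply the $r$ inputs $e^TF^{\mathsf T}e_j$ and record the $r\times r$ matrix $M$ with columns $\Pi S_T(F^{\mathsf T}e_j)$.

For a unit $v\in\mathbb R^r$, let $g$ be the curve of Lemma 4 for $b=\Pi^{\mathsf T}v$. Lemma 3 and (9) give, uniformly in $v$,
$$\langle Mv,v\rangle=\langle S_T(F^{\mathsf T}v),b\rangle+o(1)=\langle F^{\mathsf T}v,G_T(b)\rangle+o(1)=\langle g(0),g(T)\rangle+o(1).$$
On $[0,T]$, the curve $g$ has norm $1+o(1)$ and length at most $\vartheta+o(1)$. Hence $\langle Mv,v\rangle\ge\cos\vartheta-o(1)$, and $\|M^{-1}\|=O(1)$.

Put $V=F^{\mathsf T}M^{-1}$. By (10), we may take $t=T+O(1)$. Lemma 3(b) and (c) give $\Pi S_t(Vv)=v+O(\varepsilon)$ for $\|v\|\le1$, so the controller is locked. Finally, let $\vartheta\uparrow\pi/2$ and $\varrho\downarrow\rho(A)$.

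*Part (iii).* Write $\Pi=b^{\mathsf T}$, and let $\varepsilon=\vartheta/T$ with $0<\vartheta<\pi$ fixed. The controller cycles through the coordinates at growing amplitude:
$$u_k=\varrho^ke_i,\qquad i=1+(k\bmod m).$$
With $t_k=k\ln\varrho$, it observes $y_k=\Pi S_{t_k}(e_i)$. It stops at the first $k$ with $|y_k|\ge m^{-2/3}$. By Lemmas 3(a) and 4,
$$y_k=g_i(t_k)+O(m^{-4/5}).$$

Fix an integer $q$ with $\sqrt{(q-1)/(q+1)}>\vartheta/\pi$. We claim that, for large $m$, the controller stops before time $(q+1)m$.

Suppose it does not. Then, for every $i$, we have $|g_i|\le2m^{-2/3}$ at the nodes $t_{i-1}+jT$, $0\le j\le q$. Subtract from $g_i$ its piecewise linear interpolant at these nodes. On each interval this subtracts the mean from $g_i'$, so it does not increase the $L^2$ norm of the derivative. Wirtinger's inequality states that $\|h\|_{L^2}\le(T/\pi)\|h'\|_{L^2}$ when $h$ vanishes at both ends of an interval of length $T$. On $I_i=[t_{i-1},t_{i-1}+qT]$, it gives
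$$\|g_i\|_{L^2(I_i)}\le\frac T\pi\|g_i'\|_{L^2(I_i)}+2m^{-2/3}\sqrt{qT}.$$
Each $I_i$ contains $[T,qT]$ and lies in $[0,(q+1)T]$. Taking the Euclidean norm over $i$ and using Lemma 4, we obtain
$$(1-o(1))\sqrt{(q-1)T}\le(1+o(1))\frac\vartheta\pi\sqrt{(q+1)T}+2m^{-1/6}\sqrt{qT}.$$
This contradicts the choice of $q$ and proves the claim.

At the stopping time, put $V=e_i/y_k$. By (10), we may take $t=t_k+O(1)$. For $|v|\le1$, let $\alpha=v/y_k$ and $\beta=\max(1,|\alpha|)\le m^{2/3}$. Lemma 3(b) and (c) give
$$S_t(Vv)=\beta\,S_{t+\ln\beta}\big((\alpha/\beta)e_i\big)=\alpha S_{t_k}(e_i)+O(\beta\varepsilon\ln m).$$
Thus $\Pi S_t(Vv)=v+O(m^{-1/3}\ln m)$, and the controller is locked. Finally, let $\vartheta\uparrow\pi$ and $\varrho\downarrow\rho(A)$.

*Part (iv).* Take $\varrho=\rho(A)^2$ and $\varepsilon=2c(\ln m)/T$. Put $J=\lfloor\frac14\log_2m\rfloor$ and $s_j=\min(j/J,1)\,T$ for $0\le j\le2J$. For a small absolute $c$ and large $m$, Lemma 3(c) gives
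$$\|S_{s_{j+1}}(u)-S_{s_j}(u)\|\le\|u\|/100 .$$

We define routines $\mathcal I_j$ that take a unit vector $v\in\mathbb R^m$ and return $u$ with $\|S_{s_j}(u)-v\|\le\xi_j\le1/10$. In particular, $\|u\|\le2$.

First sweep at scale $0$, recording the full vectors $S(e_i)$. Then (9), with $\Pi$ replaced by $I$, shows that $\mathcal I_0(v)=F^{\mathsf T}v$ has error $\xi_0=o(1)$.

To compute $\mathcal I_{j+1}(v)$, compute $u'=\mathcal I_j(v)$, apply the input $e^{s_{j+1}}u'$, and measure the residual $y=v-S_{s_{j+1}}(u')$. Return
$$u'+\|y\|\,\mathcal I_j(y/\|y\|),$$
omitting the second term if $y=0$.

At scale $s_{j+1}$, an output of $\mathcal I_j$ has error at most $\xi_j+\beta_j$, where $\beta_j=1/50$ for $j<J$ and $\beta_j=0$ for $j\ge J$. By Lemma 3(b), we may take
$$\xi_{j+1}=(\xi_j+\beta_j)^2+O(\varepsilon).$$
This keeps $\xi_j\le1/10$, and the last $J$ levels give $\xi_{2J}=o(1)$. Each call of $\mathcal I_j$ uses at most $2^j-1\le\sqrt m$ inputs.

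Let $V$ have the $r$ columns $\mathcal I_{2J}(\Pi^{\mathsf T}e_i)$. After the sweep, at most $r\sqrt m$ inputs are used, each of norm at most $2e^T$. By (10), we may take $t=T+O(\sqrt m)$. Since $\varepsilon\sqrt m\to0$, Lemma 3(b) and (c) give $\Pi S_t(Vv)=v+o(1)$ for $\|v\|\le1$. The controller is therefore locked. ∎

These controllers serve to locate the limit. Their transients can be exponentially large in $m$, and their decay rates are not optimised.

### D. The critical distortion

**Theorem 3 (Critical distortion).** *Fix a stabilisable LRU $(A,B_0)$ whose spectral radius $a>1$ is itself an eigenvalue of $A$. As $m\to\infty$,*
$$\frac{\pi/2-o(1)}{m\ln a}\le\varepsilon^\star\le\frac{\pi+o(1)}{m\ln a},\qquad\bar\varepsilon^\star=\Theta\!\left(\frac{\ln m}{m\ln a}\right).$$
*If $B$ has rank one, then*
$$\lim_{m\to\infty}m\,\varepsilon^\star=\frac{\pi}{\ln a}.$$
*Moreover, for fixed $a>1$, the family $A=\operatorname{diag}(a,0,\dots,0)$, $B=I_m$ has $\varepsilon^\star=\Theta((\ln m)/m)$.*

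*Proof.* For a fixed LRU, Theorem 1 gives the upper bounds and Theorem 2(ii)–(iv) gives the lower bounds.

For the last family, the upper bound is Theorem 1(ii). Here state feedback reveals $S(u_k)=x_{k+1}-Ax_k$. We can therefore run the informed controller for the scalar LRU $(a,e_1^{\mathsf T})$ on the first coordinate. The other coordinates of $x_{k+1}$ have joint norm at most $2\|u_k\|$, so they also decay exponentially. ∎

Thus neither of the general orders, $1/m$ in Theorem 2(i) and $(\ln m)/m$ in Theorem 1(ii), can be improved, even for state feedback.

## IV. Numerical Example

Take $A=2$ and $B=e_1^{\mathsf T}$. In the notation of [1], put $\alpha_u=(\nu+\mu)/2$ and $\beta_u=(\nu-\mu)/2$. The LMI of [1, Theorem 1] holds with $P=Y=1$ and $X=-2e_1/\alpha_u$ whenever
$$4\beta_u^2/\alpha_u^2<\sigma<1-\rho_c .$$
It is therefore feasible for every $\nu/\mu<3$, at every width.

The table evaluates the bounds $\exp(\omega_i+4m^{-2})$ of Theorem 1, rounded up. At each distortion in the last two columns, every deterministic controller of the stated type has a divergent trajectory.

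| Width $m$ | LMI feasible for $\nu/\mu$ below | State feedback fails at | Informed control fails at |
|---|---|---|---|
| 32 | 3 | 1.78 | bound not applicable |
| 256 | 3 | 1.021 | 1.63 |
| 1024 | 3 | 1.0047 | 1.123 |
| 4096 | 3 | 1.0012 | 1.033 |

By Theorem 3, the true state-feedback limit for this plant is $\nu/\mu=1+(\pi/\ln2+o(1))/m$, where $\pi/\ln2\approx4.53$.

## V. Conclusions

For SSMs with a real unstable pole $a>1$, bi-Lipschitz bounds on an unknown input scaffolding give deterministic feedback no width-independent margin. For a fixed stabilisable LRU with dominant pole $a$, the critical log-distortion is (i) asymptotic to $\pi/(m\ln a)$ for a rank-one input matrix, (ii) within a factor $2+o(1)$ of this value for any fixed rank, and (iii) larger by a factor of order $\ln m$ when the output of the scaffolding is measured. A width-independent design therefore needs further information about the scaffolding, such as the Jacobian condition used in the proof in [1].

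The exact constants for $r\ge2$ and for informed controllers remain open. So does the general case of negative or complex unstable poles, where Remark 1 shows that the behaviour can be different.

## References

[1] M. Zakwan, V. Gupta, A. Karimi, E. C. Balta and G. Ferrari-Trecate, "Controller design for structured state-space models via contraction theory," arXiv:2604.07069, 2026.

[2] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Systems & Control Letters*, vol. 3, pp. 243–246, 1983.

[3] A. Shakouri, M. Heidema and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[4] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Conference on Learning Theory*, 2021; arXiv:2007.06650.

[5] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?," *IEEE Transactions on Automatic Control*, vol. 45, no. 12, pp. 2203–2217, 2000.

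[6] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028, 2026.

[7] F. John, "Rotation and strain," *Communications on Pure and Applied Mathematics*, vol. 14, pp. 391–413, 1961.

[8] V. Gutlyanskiĭ and O. Martio, "Rotation estimates and spirals," *Conformal Geometry and Dynamics*, vol. 5, pp. 6–20, 2001.

[9] N. J. Kalton, "A remark on quasi-isometries," *Proceedings of the American Mathematical Society*, vol. 131, pp. 1225–1231, 2003.

[10] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] W. B. Gragg, "The QR algorithm for unitary Hessenberg matrices," *Journal of Computational and Applied Mathematics*, vol. 16, pp. 1–8, 1986.
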